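# Conformal Inference for Counterfactual and Synthetic Controls at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conformal test for policy effects of Chernozhukov, Wüthrich and Zhu (2021) when the post-treatment period may have any length. With dependent shocks, existing guarantees require the number $T_*$ of post-treatment periods to be negligible relative to the sample size $T=T_0+T_*$. We remove this requirement without changing the test. Under strong mixing, we prove a finite sample size bound that is uniform in $T_*$. We also show that the test based on the true shocks is valid uniformly over horizons if and only if the summands of its statistic are not a constant plus a coboundary. Under exponential $\beta$-mixing, light tails and an anti-concentration condition, dependence distorts size by at most $\sqrt{\min(T_0,T_*)}/T$ up to logarithms, whereas the best earlier bound is linear in $T_*/T_0$. The resulting horizon-free rate $T^{-1/2}$ is optimal up to logarithms. We verify our condition on the estimation error for difference-in-differences, synthetic control and constrained Lasso.

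## 1 Introduction

We consider a unit that is untreated for $T_0$ periods and then exposed to a policy for $T_*$ periods. Chernozhukov, Wüthrich and Zhu (2021, CWZ henceforth) model its untreated outcome as
$$Y_{1t}^N=P_t^N+u_t,\qquad t=1,\dots,T=T_0+T_*,$$
where $P^N_t$ is a proxy, such as a synthetic control, and $\{u_t\}$ is stationary. They test a hypothesized path of policy effects by comparing the post-treatment residuals with their cyclic shifts. Their main result (Theorem 1) assumes that $T_*$ is fixed and gives
$$|P(\hat p\le\alpha)-\alpha|\le C\big\{(T_*/T_0)^{1/4}\log T+\delta_T+\sqrt{\delta_T}+\gamma_T\big\}.\tag{1}$$
Here $\delta_T$ bounds the estimation error with probability $1-\gamma_T$, and $C$ depends on $T_*$.

The proof of (1) shows that the permutation distribution approaches the sampling distribution of the statistic. This cannot be expected when $T_*$ is a fixed fraction of $T$, because the sample then contains only a few disjoint windows of length $T_*$. Such designs are common: the application in CWZ has $T_0=19$ and $T_*=6$.

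This paper shows that the test remains valid. Let $m=\min(T_0,T_*)$. We obtain results under two kinds of dependence.

**(i) Strong Mixing.** Under the mixing condition of CWZ, a moment bound, and a version of their density condition that is uniform in the horizon, the first term in (1) can be replaced by a negative power of $T$ for all $T_0,T_*\ge1$ (Theorem 1). Without any mixing rate or moment condition, we identify exactly the shock processes for which validity holds uniformly over horizons (Theorem 2).

**(ii) $\beta$-Mixing.** With exponential $\beta$-mixing and light tails, the first term in (1) can be replaced by $\sqrt m/T$, up to logarithms (Theorem 3). This order is attained at both $m=1$ and $m=T/2$ (Theorem 4).

The idea behind (ii) is the following. A rotated sample can be coupled with an unrotated one so that the two differ only near two points. This changes about $m$ window sums, which suggests an error of order $m/T$. However, each sum changes only slightly, and consecutive window sums move like a random walk. Only about $\sqrt m$ of them are close enough to the observed statistic to affect its rank.

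Our results concern size. Power depends on the horizon and is not studied here.

**Related Literature.** For $T_*=1$ and summable strong mixing coefficients, Xu and Xie (2023) obtain the rate $T^{-1/3}(\log T)^{2/3}+\delta_T^{2/3}$. We use their threshold for handling the estimation error. Zhai, Cheng and Wu (2026) obtain rates $T^{-1/3}$ and $T^{-1/2}$ for a single test point under functional dependence.

The closest result is due to Barber and Pananjady (2026), who sharpen Oliveira et al. (2024). For a fixed score depending on $T_*$ consecutive observations, their Corollary 1 bounds the coverage loss by a quantity of order $\min_\tau\{(T_*+\tau)/T_0+\beta_{\rm mix}(\tau)\}$. To our knowledge this is the best available bound. It is smaller than ours by logarithmic factors when $T_*$ is fixed, and it is uninformative when $T_*\asymp T_0$. The coupling in our Theorem 3 adapts their switching argument. The new step is a bound on the occupation times of the window sums, which turns $T_*$ into $\sqrt m$.

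Shift methods for dependent data have also been studied for other problems by Walter, Wright and Nobel (2015) and Liang et al. (2025). The end-of-sample test of Andrews (2003) keeps the window length fixed. Li (2020) allows long post-treatment periods but gives asymptotic inference on average effects. Our proofs also use an iteration idea of Khasminskii (1959) and results of Schmidt (1977) and Bradley (1994) on partial sums.

**Notation.** We write $\alpha_{\rm mix}(k)$ and $\beta_{\rm mix}(k)$, $k\ge0$, for the strong mixing and $\beta$-mixing coefficients between $\sigma(u_t:t\le0)$ and $\sigma(u_t:t>k)$. The Euclidean norm is $\|\cdot\|$. The function $\ell(z)=z\log(e+1/z)$ is increasing, concave and subadditive, and $\ell(z)\ge z$. The constant $C$ may change from line to line, but it never depends on $T_0$, $T_*$ or $\alpha$.

## 2 The Conformal Inference Method

### 2.1 The Counterfactual Model

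**Assumption 1 (Counterfactual Model).** The potential outcomes are $Y^N_{1t}=P^N_t+u_t$ and $Y^I_{1t}=Y^N_{1t}+\theta_t$, where $\{u_t\}_{t\in\mathbb Z}$ is strictly stationary. We observe $Y^N_{1t}$ for $t\le T_0$ and $Y^I_{1t}$ for $t>T_0$.

### 2.2 Null Hypothesis, Test Statistic, and $p$-Values

The null hypothesis specifies $\theta_t$ for all $t>T_0$, and all probabilities below are computed under it. The null reveals $Y_{1t}^N$ in every period, so one can estimate the proxy and form $\hat u_t=Y^N_{1t}-\hat P^N_t$. For $1\le q<\infty$, the statistic of CWZ is
$$S_q(\hat u)=\Big(T_*^{-1/2}\sum_{t>T_0}|\hat u_t|^q\Big)^{1/q}.$$
Let $\Pi$ be the set of the $T$ cyclic shifts (moving block permutations), with identity $\mathbb I$. Appendix A treats the set of all permutations. Put
$$\hat W_\pi=\sum_{t>T_0}|\hat u_{\pi(t)}|^q,\qquad W_\pi=\sum_{t>T_0}|u_{\pi(t)}|^q.$$

**Definition of $p$-Values.** The $p$-value of CWZ and its oracle counterpart are
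$$\hat p=\frac1{|\Pi|}\sum_{\pi\in\Pi}\mathbf 1\{\hat W_\pi\ge\hat W_{\mathbb I}\},\qquad p=\frac1{|\Pi|}\sum_{\pi\in\Pi}\mathbf 1\{W_\pi\ge W_{\mathbb I}\}.$$

## 3 Theory

Define the concentration functions
$$Q_d(h)=\sup_{y}P\Big(\Big|\sum_{t=1}^d|u_t|^q-y\Big|\le h\Big),\qquad Q_0\equiv1 .$$

**Assumption 2 (Anti-Concentration).** $Q_m(h)\le Dh/\sqrt m$ for all $h>0$, and $Q_d(h)\le Dh/\sqrt d$ for all $1\le d<m$ and $h\ge1$.

CWZ assume that $S_q(u)$ has a bounded density. For $q=1$, Assumption 2 holds if one such bound applies at all horizons up to $m$.

**Remark 1 (A Primitive Condition).** Let $u_t=u_t'+u_t''$, where $\{u_t''\}$ is iid with density at most $b$ and is independent of $\{u'_t\}$. This covers every stationary Gaussian process whose spectral density is bounded away from zero. A sum of $d$ independent variables with densities at most $b'$ has density at most $Cb'/\sqrt d$ (Rudelson and Vershynin, 2015). Given $\{u_t'\}$, the $|u_t|$ are independent with densities at most $2b$, and the $u_{2t-1}^2+u_{2t}^2$ are independent with densities at most $\pi b^2$. Hence Assumption 2 holds for $q=1$, and for $q=2$ if $m\ge2$, with $D$ depending only on $b$. ∎

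We measure the estimation error by
$$\hat\eta^2=\frac1{m|\Pi|}\sum_{\pi\in\Pi}\big[(\hat W_\pi-\hat W_{\mathbb I})-(W_\pi-W_{\mathbb I})\big]^2 .$$
Errors common to all windows cancel in $\hat\eta$, which matters at long horizons.

**Assumption 3 (Estimation Error).** $P(\hat\eta>\eta_T)\le\gamma_T$ for constants $\eta_T>0$ and $\gamma_T\ge0$.

Section 4 verifies this assumption. We write $\mathcal E_T=\ell(\eta_T^{2/3})+\gamma_T$.

### 3.1 Approximate Validity under Strong Mixing

**Theorem 1 (Validity at Every Horizon).** *Suppose that Assumptions 1–3 hold, $\sum_{k\ge0}\alpha_{\rm mix}(k)\le M$ and $E|u_t|^q\le B$. Then, for all $T_0,T_*\ge1$ and $\alpha\in(0,1)$,*
$$|P(\hat p\le\alpha)-\alpha|\le C\big(\min\{(m/T)^{1/3},\,T^{-1/53}\}+\mathcal E_T\big),$$
*where $C$ depends only on $M$, $D$ and $B$. The bound with $(m/T)^{1/3}$ in place of the minimum does not require the moment condition.*

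Take $q=1$, as in the application of CWZ, and fix $T_*$. Their conditions then imply ours with $\eta_T=2\sqrt{T_*}\delta_T$ (Lemma 1), so Theorem 1 implies (1). The new content is the second term in the minimum, which vanishes however the sample is divided. We do not claim that its exponent is sharp.

The next theorem determines what is needed for validity without a rate. Call the shocks *degenerate* if
$$|u_t|^q=c+g_t-g_{t-1}\quad\text{a.s.}$$
for a constant $c$ and a sequence $g_t=g(\{u_{t+s}\}_{s\in\mathbb Z})$ with $g$ real and measurable.

**Theorem 2 (Necessary and Sufficient Condition).** *Let $\{u_t\}$ be a fixed stationary process with $\alpha_{\rm mix}(k)\to0$. Suppose that $\sum_{t=1}^d|u_t|^q$ has a continuous distribution for every $d\ge1$. Then*
$$\lim_{T\to\infty}\ \max_{1\le T_*<T}\ \sup_{0<\alpha<1}|P(p\le\alpha)-\alpha|=0$$
*if and only if the shocks are not degenerate.*

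Degenerate shocks can be bounded and $1$-dependent. Thus no mixing or moment condition can replace Assumption 2 in Theorem 1.

### 3.2 Sharp Rates under $\beta$-Mixing

Fix any constant $\mu$, and let
$$R_\tau=\max_{0\le a\le b\le\tau}\Big|\sum_{a<t\le b}(|u_t|^q-\mu)\Big|.$$

**Theorem 3 (Square-Root Dependence on the Horizon).** *Suppose that Assumptions 1–3 hold. For all $T_0,T_*\ge1$, $\alpha\in(0,1)$, integers $\tau\ge0$ and reals $r\ge1$,*
$$|P(\hat p\le\alpha)-\alpha|\le C\Big\{\ell\Big(\frac{\tau+r\sqrt m}{T}\Big)+\beta_{\rm mix}(\tau)+P(R_\tau>r)+\mathcal E_T\Big\},$$
*where $C$ depends only on $D$. In particular, the following bounds hold, with $C$ also depending on the constants named.*

*(i) If $\beta_{\rm mix}(k)\le D_1e^{-D_2k^\kappa}$ and $P(|u_t|^q>y)\le D_1e^{-D_2y^\kappa}$ for some $D_1,D_2,\kappa>0$ and all $k,y\ge0$, then*
$$|P(\hat p\le\alpha)-\alpha|\le C\Big\{\frac{\sqrt m\,(\log T)^{1+2/\kappa}}{T}+\mathcal E_T\Big\}.$$

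*(ii) If $\sum_k\beta_{\rm mix}(k)\le M$ and $ER_\tau^2\le B\tau$ for all $\tau$, then*
$$|P(\hat p\le\alpha)-\alpha|\le C\big\{m^{1/4}(\log T/T)^{1/2}+\mathcal E_T\big\}.$$

Even in case (ii), the first term at the worst horizon is of smaller order than the first term of (1) at $T_*=1$.

Since $p\ge1/T$, no bound that is uniform in $\alpha$ can be smaller than $1/T$. So (i) is sharp up to logarithms at $m=1$. It is also sharp at the other extreme.

**Theorem 4 (Lower Bound).** *For every $q$, there is a bounded, centered, stationary, $1$-dependent process that satisfies Assumption 2 with $D=9$ for every $m$ and has*
$$P(p\le1/2)\ge\frac12+\frac1{31\sqrt T}\qquad\text{whenever }T_0=T_*.$$

In the setting of Theorem 3(i), the worst oracle size error over processes, horizons and levels is therefore $T^{-1/2}$, up to logarithms. We do not claim a matching lower bound at each intermediate horizon or at each level.

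## 4 Sufficient Conditions for Small Estimation Error

Write $e_t=\hat P_t^N-P_t^N$, so that $\hat u_t=u_t-e_t$.

### 4.1 Generic Consistent Estimators

**Lemma 1.** *Let $q=1$ and $T_*\le T_0$. If $T^{-1}\sum_{t\le T}e_t^2\le\delta_T^2$ and $T_*^{-1}\sum_{t>T_0}e_t^2\le\delta_T^2$, then $\hat\eta\le2\sqrt{T_*}\,\delta_T$.*

Any estimator satisfying the consistency assumption of CWZ can thus be used as long as $T_*\delta_T^2\to0$.

**Remark 2 (Limits of Generic Consistency).** This scaling cannot be improved in general. Let the shocks be iid with finite variance, and let $|\hat u_t|=|u_t|+\delta_T\mathbf 1\{t>T_0\}$ with $\delta_T\to0$. By Chebyshev's inequality, a window that misses $d$ post-treatment periods reaches the observed statistic with probability at most $2\operatorname{Var}(|u_t|)/(d\delta_T^2)$. So $\hat p\to0$ in probability if $T_*\delta_T^2\to\infty$. ∎

To reach $T_*\asymp T$, we use the structure of the estimator.

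### 4.2 Difference-in-Differences

Here $P^N_t$ is an unknown constant plus the average of the control outcomes. Estimating the constant from all periods gives $e_t=\bar u=T^{-1}\sum_su_s$.

**Lemma 2.** *Let $q=1$ and $\sum_k\alpha_{\rm mix}(k)\le M$. For every $A>0$, we have $E[\hat\eta^2\mathbf 1\{|\bar u|\le A\}]\le C(1+M)A^2$, with $C$ universal.*

For centered shocks, $\bar u\to0$ by the ergodic theorem. We can therefore take $\mathcal E_T\to0$ uniformly over all horizons.

### 4.3 Synthetic Control and Constrained Lasso

Let $P^N=Xw$, where $X$ is a $T\times J$ matrix. Let $\hat P^N=X\hat w$, where $\hat w$ minimizes $\|Y_1^N-Xv\|$ over a set containing $w$, such as the simplex or an $\ell_1$-ball.

**Lemma 3.** *Suppose that $X$ is independent of $u=(u_1,\dots,u_T)'$ and that the eigenvalues of $E(uu')$ are at most $\Lambda$.*

*(i) If $q=2$, then $\hat\eta=O_P(J/\sqrt m)$.*

*(ii) If $q=1$, and both the density of $u_t$ and the eigenvalues of $E[\operatorname{sgn}(u)\operatorname{sgn}(u)']$ are at most $\Lambda$, then $\hat\eta=O_P(J^2/\sqrt m)$.*

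*For given $\Lambda$, both statements are uniform in $T_0$, $T_*$, $J$ and the law of $X$.*

The controls may be arbitrarily non-stationary, and pointwise consistency is not required. When $T_0\asymp T_*$, part (i) allows $J=o(\sqrt T)$. Under summable strong mixing, the condition on signs in part (ii) holds if $u_t$ has median zero.

# Appendix

## A Extension to iid Permutations

Suppose that the shocks are iid and that $\Pi$ is the set of all permutations. Under Assumptions 1–3,
$$|P(\hat p\le\alpha)-\alpha|\le C\{\ell(\sqrt m/T)+\mathcal E_T\},\tag{A.1}$$
where $C$ depends only on $D$. No moment condition is needed, and Lemma 1 continues to hold. The proof is at the end of Section B.3.

## B Proofs

### Additional Notation

Put $x_t=|u_t|^q-\mu$, with $\mu=0$ except in Section B.3. The differences $W_\pi-W_{\mathbb I}$ do not depend on $\mu$.

A window sum equals the total minus the sum over the complementary window. If $T_*>T_0$, replacing $x_t$ by $-x_{T+1-t}$ therefore gives the same differences with windows of length $T_0$. This preserves stationarity, the mixing bounds, $Q_d$ and the law of $R_\tau$. In Sections B.1–B.3 we may thus assume that $\{x_t\}$ is real valued and $T_*=m\le T/2$.

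Let $\mathcal F_t=\sigma(x_s:s\le t)$ and $x(a,b]=\sum_{a<t\le b}x_t$. For $1\le j\le T$, let $I_j=\{j-m+1,\dots,j\}$ modulo $T$, and let $W_j=\sum_{t\in I_j}x_t$. Define
$$N(y)=\#\{j:W_j\ge y\},\qquad p(s)=N(W_T+s)/T,$$
$$\Delta(h)=\sup_{|s|\le h}\ \sup_{0<\alpha<1}|P(p(s)\le\alpha)-\alpha|.$$
Let $L(n,h)$ be the maximum of $\#\{j\in\mathcal R:|W_j-y|\le h\}$ over all $y\in\mathbb R$ and all runs $\mathcal R$ of $n$ cyclically consecutive indices.

Set $v=\eta_T^{2/3}$ and $h_T=v\sqrt m$. On the event $\hat\eta\le\eta_T$, the fraction of brackets in the definition of $\hat\eta$ that exceed $h_T$ in absolute value is at most $m\eta_T^2/h_T^2=v$. On this event, $p(h_T)-v\le\hat p\le p(-h_T)+v$. Hence
$$|P(\hat p\le\alpha)-\alpha|\le\Delta(h_T)+v+\gamma_T.\tag{B.1}$$

### B.1 Proof of Theorem 1

We use four lemmas. They assume only stationarity and the conditions they state, and their constants are universal. The first is a decoupling bound of a standard type.

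**Lemma B.1 (Decoupling).** *(i) If a real variable $\xi$ is a function of $\{x_s\}_{s>t+\tau}$, then*
$$E\sup_{I}|P(\xi\in I\mid\mathcal F_t)-P(\xi\in I)|\le C\sqrt{\alpha_{\rm mix}(\tau)},$$
*where the supremum is over intervals.*

*(ii) Let $\xi_1,\dots,\xi_n$ be sums of $x_t$ over successive time intervals, with at least $\tau$ unused periods between neighbors. Let $\xi^*_1,\dots,\xi_n^*$ be independent with the same marginal laws. If a Borel set $\mathcal A\subset\mathbb R^n$ meets every axis-parallel line in at most $k$ intervals, then*
$$|P(\xi\in\mathcal A)-P(\xi^*\in\mathcal A)|\le Cnk\sqrt{\alpha_{\rm mix}(\tau)}.$$

The second is the familiar cube-root bound; compare Xu and Xie (2023) and Zhai et al. (2026).

**Lemma B.2 (Short Windows).** *If $W_T$ has a continuous law, then $\Delta(h)\le C\zeta^{1/3}+Q_m(h)$, where $\zeta=\{m+\sum_{k=0}^T\alpha_{\rm mix}(k)\}/T$.*

The last two lemmas handle long horizons.

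**Lemma B.3 (Long Windows).** *For integers $K,\tau\ge1$ and $r>0$, let $\chi=\sup_{|G|\le4K\tau}P(\sum_{t\in G}|x_t|>r)$. Then*
$$\Delta(0)\le C\Big\{K^{-1/3}+K^2\sqrt{\alpha_{\rm mix}(\tau)}+K\chi+KQ_m(2r)+\frac KT\sum_{d=0}^mQ_d(2r)\Big\}.$$

**Lemma B.4 (Occupation Times).** *Let $n\le T$, $h\ge0$, $r>0$, and let $\tau\ge0$ be an integer. Put*
$$a=\tau+\sum_{d=1}^mQ_d(4h+r)+(n-m-\tau)_+Q_m(4h).$$
*For every integer $K\ge\max(4a,1)$, we have $L(n,h)\le L'+L''$ for nonnegative variables satisfying*
$$EL'\le CT\ell(K/T),\qquad P\{L'>CT\ell(K/T)\}\le K/T,$$
$$EL''\le CT\Big[P(R_\tau>r)+\min\Big\{\beta_{\rm mix}(\tau),\ \frac TK\sqrt{\alpha_{\rm mix}(\tau)}\Big\}\Big].$$

We now prove the theorem. Since $Q_m(h_T)\le Dv$, Lemma B.2 and (B.1) give the bound $C\{(m/T)^{1/3}+\mathcal E_T\}$.

Next put $\epsilon=m^{-1/50}$, $\tau=\lceil\epsilon^{-14}\rceil$ and $r=\epsilon^{-21}$. Then $\sqrt{\alpha_{\rm mix}(\tau)}\le\sqrt{M/\tau}\le C\epsilon^7$ and $r/\sqrt m=\epsilon^4$. Apply Lemma B.3 with $K=\lceil\epsilon^{-3}\rceil$. Markov's inequality gives $\chi\le4K\tau B/r\le C\epsilon^4$, so $\Delta(0)\le C\epsilon$.

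In Lemma B.4 with $n=T$, $h=h_T$ and $r\ge1$, Assumption 2 gives
$$a\le C(\tau+r\sqrt m+Tv).\tag{B.2}$$
We may therefore use that lemma with $K=\lceil CT(\epsilon^2+v)\rceil$. Since $P(R_\tau>r)\le\tau B/r\le C\epsilon^7$, we get $EL''\le CT\epsilon^5$. Hence $L(T,h_T)/T\le C\{\epsilon+\ell(v)\}$ outside an event of probability at most $C(\epsilon+v)$.

For $|s|\le h_T$, we have $|p(s)-p(0)|\le L(T,h_T)/T$. Thus $\Delta(h_T)\le C\{\epsilon+\ell(v)\}$, and (B.1) gives the bound $C(m^{-1/50}+\mathcal E_T)$. Finally,
$$\min\{(m/T)^{1/3},m^{-1/50}\}\le\{(m/T)^{1/3}\}^{3/53}\{m^{-1/50}\}^{50/53}=T^{-1/53}.\qquad∎$$

#### B.1.1 Proof of Lemma B.1

For a fixed interval, the expected absolute difference in (i) is at most $2\alpha_{\rm mix}(\tau)$. Let $y_i$ be the $i/b$-quantile of $\xi$, for $1\le i<b$. Every left half-line lies between two of the sets $\emptyset$, $(-\infty,y_i)$, $(-\infty,y_i]$, $\mathbb R$ whose probabilities differ by at most $1/b$. So the expected supremum over left half-lines is at most $1/b+4b\,\alpha_{\rm mix}(\tau)$. Optimizing the integer $b$ and writing intervals as differences of half-lines proves (i).

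For (ii), take $\xi^*$ independent of $x$, and replace $\xi_n,\xi_{n-1},\dots,\xi_1$ by their starred versions one at a time. At step $i$, condition on the past up to the end of interval $i-1$ and on $\xi^*_{i+1},\dots,\xi_n^*$. The event then requires the $i$th coordinate to lie in a given union of at most $k$ intervals. By (i), the step changes its probability by at most $Ck\sqrt{\alpha_{\rm mix}(\tau)}$. ∎

#### B.1.2 Proof of Lemma B.2

Let $\bar F(y)=P(W_T\ge y)$. For $j\ge m$, the indicators $\mathbf 1\{W_j\ge y\}$ have mean $\bar F(y)$, and their covariance at distance $d\ge m$ is at most $\alpha_{\rm mix}(d-m)$. Fewer than $m$ other indices remain. Hence $E\{N(y)/T-\bar F(y)\}^2\le C\zeta$.

Choose $y_\pm$ with $\bar F(y_\pm)=\alpha\pm\zeta^{1/3}$. If one of these values is outside $(0,1)$, the corresponding half of the claim is trivial. By Chebyshev's inequality, $N(y_-)\le\alpha T<N(y_+)$ with probability at least $1-C\zeta^{1/3}$. On this event,
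$$W_T+s\ge y_-\ \Longrightarrow\ p(s)\le\alpha\ \Longrightarrow\ W_T+s>y_+ .$$
Removing the shift $s$ changes the probability of each outer event by at most $Q_m(h)$. ∎

#### B.1.3 Proof of Lemma B.3

**Step 1:** sample finitely many shifts. Let $j_0=T$, and let $j_1,\dots,j_K$ be iid uniform on $\{1,\dots,T\}$ and independent of $x$. Put $\tilde N=\#\{k\ge1:W_{j_k}\ge W_{j_0}\}$. Given $x$, it is binomial with parameters $K$ and $p$. Therefore
$$P(|\tilde N/K-p|>K^{-1/3})\le K^{-1/3}.\tag{B.3}$$

**Step 2:** pass to independent blocks. Condition on the $j_k$. Cut the circle after each period $j_k$ and $j_k-m$. This gives at most $4K$ arcs, and each is an ordinary time interval because $j_0=T$. Delete the first $\min(\tau,|A|)$ periods of each arc $A$, and let $\xi_A$ be the sum over the remaining periods. Put
$$W_k'=\sum_{A\subset I_{j_k}}\xi_A,\qquad N^\pm=\#\{k\ge1:W'_k\ge W_0'\mp r\}.$$
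With probability at least $1-\chi$, we have $N^-\le\tilde N\le N^+$.

Define $W_k^*$ and $N^{*\pm}$ in the same way from independent copies $\xi_A^*$. As a function of a single $\xi_A$, each of $N^\pm$ is constant on at most $K+1$ intervals that partition the line. Lemma B.1(ii) gives, for every $i$,
$$|P(N^\pm\le i)-P(N^{*\pm}\le i)|\le CK^2\sqrt{\alpha_{\rm mix}(\tau)}.$$

**Step 3:** use exchangeability. The law of $\xi^*_A$ depends only on $|A|$. So the conditional law of $(W_0^*,\dots,W_K^*)$ is unchanged when all the $j_k$ are rotated together. A uniform rotation makes $j_0,\dots,j_K$ iid. Hence $(W_0^*,\dots,W_K^*)$ is unconditionally exchangeable.

With ties broken at random, the number of entries above $W_0^*$ is therefore uniform on $\{0,\dots,K\}$. It equals both $N^{*+}$ and $N^{*-}$ unless $|W_k^*-W_0^*|\le r$ for some $k\ge1$.

**Step 4:** bound the probability of near ties. The set $I_{j_0}\setminus I_{j_1}$ is a time interval of length $d=\min(m,j_1,T-j_1)$. Given the $j_k$, independence of the $\xi_A^*$ and Lemma B.1(ii) yield
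$$P(|W_1^*-W_0^*|\le r)\le\sup_yP\Big(\Big|\sum_{A\subset I_{j_0}\setminus I_{j_1}}\xi_A^*-y\Big|\le r\Big)\le Q_d(2r)+\chi+CK\sqrt{\alpha_{\rm mix}(\tau)}.$$
Each value $d<m$ has probability at most $2/T$. Average over the $j_k$ and take a union bound over $k$. Together with Steps 2–3 and (B.3), this proves the lemma. ∎

#### B.1.4 Proof of Lemma B.4

If $K>T$, take $L'=T$ and $L''=0$. Now assume $K\le T$.

**Step 1:** arrange the windows in two adapted sequences. The first sequence is $V_t=W_t$ for $m\le t\le T$. The second covers the windows that wrap around:
$$V_t=W_T-W_{t-T+m}=x(T-m,t]-x(0,t-T+m],\qquad T-m<t<T.$$
The change of sign and the common shift $W_T$ do not affect a maximum over $y$.

Fix either sequence. Then $V_t$ is $\mathcal F_t$-measurable. Because $m\le T/2$, for $d>\tau$ we can write
$$V_{t+d}-V_t=A_{t,d}+G_{t,d}+\xi_{t,d},$$
where

- $A_{t,d}$ is $\mathcal F_t$-measurable;
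- $G_{t,d}$ is a sum over a subinterval of $(t,t+\tau]$, and is zero if $d\ge m+\tau$;
- $\xi_{t,d}$ is a sum of $\min(d-\tau,m)$ consecutive terms dated after $t+\tau$.

**Step 2:** control the number of returns. Let $Z_t$ count the $d\in\{1,\dots,n\}$ for which $V_{t+d}$ is defined and $|V_{t+d}-V_t|\le4h$. Let $R^{(t)}$ be the analogue of $R_\tau$ on $(t,t+\tau]$. On the event $R^{(t)}\le r$,
$$Z_t\le Z_t':=\tau+\sum_{\tau<d\le n}\mathbf 1\big\{|A_{t,d}+\xi_{t,d}|\le4h+r\mathbf 1\{d\le m+\tau\}\big\},$$
where undefined terms are omitted. If $\{x_s\}_{s>t+\tau}$ were independent of $\mathcal F_t$, we would have $E(Z'_t\mid\mathcal F_t)\le a\le K/4$.

Let $b_t$ be the total variation distance between the conditional law of $\{x_s\}_{s>t+\tau}$ given $\mathcal F_t$ and its unconditional law. Then $Eb_t\le\beta_{\rm mix}(\tau)$. Let $\kappa_{t,d}$ be the supremum in Lemma B.1(i) for $\xi_{t,d}$. Markov's inequality, applied under the independent law or under the true law, gives
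$$P(Z_t\ge K\mid\mathcal F_t)\le\tfrac14+P(R^{(t)}>r\mid\mathcal F_t)+\min\Big\{b_t,\ K^{-1}\sum_d\kappa_{t,d}\Big\}.$$
Call $t$ *good* if the left side is at most $1/2$. This is an $\mathcal F_t$-measurable property. Let $L''$ be the number of times that are not good, summed over the two sequences. Another application of Markov's inequality gives the stated bound on $EL''$.

**Step 3:** iterate over good times. Fix $s$. Let $\sigma_0<\sigma_1<\cdots$ be the successive good times $t\in[s,s+n]$ with $|V_t-V_s|\le2h$, set to $\infty$ once none remain. These are stopping times. If $\sigma_{i+K}<\infty$, then $Z_{\sigma_i}\ge K$. Since $\sigma_i$ is good, induction gives $P(\sigma_{kK}<\infty)\le2^{-k}$.

Let $L_1$ and $L_2$ be the analogues of $L(n,h)$ for the two sequences, using ordinary runs and counting only good times. Suppose that $L_i\ge(k+1)K$. Then each of the first $K$ counted times is a starting point $s$ for which $\sigma_{kK}<\infty$. The expected number of such starting points is at most $T2^{-k}$, so
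$$P\{L_i\ge(k+1)K\}\le(T/K)2^{-k}.$$
A cyclic run meets each sequence in at most two ordinary runs. We may thus take $L'=2(L_1+L_2)$. Summing the tail bound, capped at one, gives $EL'\le CK\log(e+T/K)=CT\ell(K/T)$. Taking $k=\lceil1+2\log_2(T/K)\rceil$ gives the bound in probability. ∎

### B.2 Proof of Theorem 2

We use two classical results.

- (Schmidt, 1977.) If the partial sums of a stationary ergodic real sequence are tight, then its terms equal $g_t-g_{t-1}$, where $g_t$ is a fixed measurable function of the sequence shifted by $t$.
- (Kolmogorov–Rogozin inequality; Rogozin, 1961.) Suppose that each of $k$ independent variables gives mass at most $1-\epsilon$ to every closed interval of length $2h$. Then their sum gives mass at most $C(k\epsilon)^{-1/2}$ to every such interval.

**Step 1:** non-degeneracy implies $Q_d(r)\to0$ as $d\to\infty$, for every $r$. This is essentially the dichotomy of Bradley (1994), and we include a proof.

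We first claim that there is $\epsilon>0$ such that, for every $h$, some $n$ has $Q_n(h)\le1-\epsilon$. Otherwise the variables $x(0,n]-c_n$ are tight, where $c_n$ is a median. By stationarity, $|c_{n+n'}-c_n-c_{n'}|\le b$ for some constant $b$. Fekete's lemma, applied to $b+c_n$ and $b-c_n$, gives $|c_n-cn|\le b$ for some $c$. Schmidt's theorem applied to $x_t-c$ then shows that the shocks are degenerate, a contradiction.

Fix $k$ and $\tau$. Choose $r'$ so that any $k\tau$ of the $|x_t|$ sum to more than $r'$ with probability at most $1/k$. Choose $n$ with $Q_n(r+r')\le1-\epsilon$. For large $d$, split $\{1,\dots,d\}$ into $k$ blocks of length $n$, each followed by a gap of length $\tau$, and one final block. Lemma B.1(ii) and the Kolmogorov–Rogozin inequality give
$$\limsup_{d\to\infty}Q_d(r)\le1/k+Ck\sqrt{\alpha_{\rm mix}(\tau)}+C(k\epsilon)^{-1/2}.$$
Let $\tau\to\infty$ and then $k\to\infty$.

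**Step 2:** sufficiency. It is enough to show that $\Delta(0)\to0$ along sequences with $T\to\infty$ on which $m$ is bounded or diverges. If $m$ is bounded, use Lemma B.2. If $m\to\infty$, the last two terms in Lemma B.3 vanish by Step 1. Then let $r$, $\tau$ and $K$ tend to infinity, in this order.

**Step 3:** necessity. Let $x_t=c+g_t-g_{t-1}$. The law of $g_0$ has no atom. Otherwise, Poincaré recurrence would give $P(g_d=g_0)>0$ for some $d\ge1$, and $x(0,d]$ would have an atom. For $T=2m$,
$$p=\frac1{2m}\sum_{j=1}^m\Big[\mathbf 1\{g_{j+m}-g_j\ge g_T-g_m\}+\mathbf 1\{g_j-g_{j+m}\ge g_0-g_m\}\Big].$$
The variable $g_0$ can be approximated in probability by functions of finitely many shocks. By strong mixing, any fixed number of the $g_t$ therefore converge jointly in law to iid copies of $g_0$ as their mutual distances diverge.

Let $g,g',g''$ be such copies, and let $\bar F(y)=P(g-g'\ge y)$. Put $U_1=\bar F(g''-g')$ and $U_2=\bar F(g-g')$, which are both uniform. Expand $p^2$ as a double sum. In all but a vanishing fraction of the terms, the indices $0,m,T,j,j+m,j',j'+m$ are far apart. Ties have probability zero in the limit, so
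$$Ep^2\to E\Big(\frac{U_1+U_2}2\Big)^2=\frac13-\frac14E(U_1-U_2)^2 .$$
The same quantile function recovers $g''-g'$ from $U_1$ and $g-g'$ from $U_2$ almost surely. As $g\ne g''$ a.s., we have $U_1\ne U_2$ a.s. The limit is thus below $1/3$, and $p$ is not asymptotically uniform. ∎

### B.3 Proof of Theorem 3

We may assume $\tau\le T/2$, since otherwise the bound is trivial. Fix $|s|\le h_T$. Put $k=\alpha T$, $L=L(m+\tau,8r)$ and $\Omega=L(T,h_T)$.

**Step 1:** a counting inequality. For $0\le k'<T$, the set $\{y:N(y)\le k'\}$ is a half-line $(y_{k'},\infty)$, and
$$\#\{j:W_j>y_{k'}\}\le k'<\#\{j:W_j\ge y_{k'}\}.$$
So both $k'$ and $\#\{j:W_j+s>y_{k'}\}$ lie between $\#\{j:W_j>y_{k'}+h_T\}$ and $\#\{j:W_j\ge y_{k'}-h_T\}$. These two counts differ by at most $\Omega$. Therefore
$$\big|\#\{j:N(W_j+s)\le k'\}-k'\big|\le\Omega.\tag{B.4}$$

**Step 2:** couple each rotation with an unrotated sample. For $1\le j\le T$, let $\rho_jx=(x_{j+1},\dots,x_T,x_1,\dots,x_j)$. Let $G_j$ consist of the first $\tau$ and last $\tau$ elements of $\{1,\dots,T-j\}$, or of the whole set if $T-j\le2\tau$. It is a disjoint union of at most two intervals, each of length at most $\tau$.

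Outside $G_j$, each of $x=(x_1,\dots,x_T)$ and $\rho_jx$ consists of two stretches of the process, of lengths $(T-j-2\tau)_+$ and $j$. In both cases, the stretches are separated in time by $\tau$ periods. The two restricted laws are therefore within $\beta_{\rm mix}(\tau)$, in total variation, of the same product law.

By maximal coupling, there is a vector $x^{(j)}$ with the law of $x$ that agrees with $\rho_jx$ outside $G_j$ with probability at least $1-2\beta_{\rm mix}(\tau)$. We construct these vectors for all $j$ on one space, conditionally independently given $x$.

Let $\mathcal M_j$ be the event that this agreement holds and that, for both vectors, all sums over subintervals of the two pieces of $G_j$ are at most $r$ in absolute value. Then
$$P(\mathcal M_j^c)\le2\beta_{\rm mix}(\tau)+4P(R_\tau>r).$$
Since $m+\tau\le T$, a window meets each piece in at most one interval. On $\mathcal M_j$, corresponding window sums of $x^{(j)}$ and $\rho_jx$ thus differ by at most $4r$. They coincide outside two runs of at most $m+\tau$ windows.

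**Step 3:** compare ranks. Let $N^{(j)}$ be the value of $Tp(s)$ computed from $x^{(j)}$. The value computed from $\rho_jx$ is $N(W_j+s)$. Suppose that $\mathcal M_j$ holds.

If $j\ge m$, the last window does not meet $G_j$, so its sum equals $W_j$ for both vectors. A comparison can change only for a window that lies in one of the two runs and whose sum is within $4r$ of $W_j+s$. Hence
$$|N^{(j)}-N(W_j+s)|\le2L.$$

If $j<m$, then $N(W_j+s+8r)\le N^{(j)}\le N(W_j+s-8r)$. So $\mathbf 1\{N^{(j)}\le k\}=\mathbf 1\{N(W_j+s)\le k\}$ unless $|W_j+s-y_k|\le8r$. At most $L$ indices $j<m$ are exceptional in this way.

Now apply (B.4) with $k'=k\pm2L$. If such a value is outside $[0,T)$, the inequality needed on that side is trivial. We obtain
$$\Big|\sum_{j=1}^T\mathbf 1\{N^{(j)}\le k\}-k\Big|\le3L+\Omega+\sum_{j=1}^T\mathbf 1_{\mathcal M_j^c}.$$
Each $N^{(j)}$ has the law of $Tp(s)$. Taking expectations gives
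$$\Delta(h_T)\le\frac{3EL+E\Omega}T+2\beta_{\rm mix}(\tau)+4P(R_\tau>r).\tag{B.5}$$

**Step 4:** conclude. For $\Omega$, the constant $a$ in Lemma B.4 satisfies (B.2). For $L$, it satisfies $a\le\tau+66Dr\sqrt m$. Hence
$$\frac{EL+E\Omega}T\le C\Big\{\ell\Big(\frac{\tau+r\sqrt m}T\Big)+\ell(v)+\beta_{\rm mix}(\tau)+P(R_\tau>r)\Big\}.\tag{B.6}$$
The general bound follows from (B.1), (B.5) and (B.6).

For the special cases, note that $\ell(z)\le z\log(e+T)$ when $z\ge1/T$.

In (i), take $\mu=0$, $\tau=\lceil(2\log T/D_2)^{1/\kappa}\rceil$ and $r=\tau^2$. Then $\beta_{\rm mix}(\tau)\le D_1T^{-2}$, and a union bound gives $P(R_\tau>r)\le D_1\tau T^{-2}$.

In (ii), take $\tau=r=\lceil\{T/(\sqrt m\log T)\}^{1/2}\rceil$. Then $\beta_{\rm mix}(\tau)+P(R_\tau>r)\le(M+B)/\tau$. ∎

**Proof of (A.1).** Define $p(s)$ and $\Delta$ using all permutations. Inequality (B.1) is unchanged. Let $\omega$ be the largest fraction of the $W_\pi$ that lie in a closed interval of length $2h_T$. Every permuted sample $x_\pi$ has the law of $x$, so the counting argument of Step 1 gives $\Delta(h_T)\le E\omega$.

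A uniform permutation composed with a cyclic shift is again uniform. Hence $\omega\le|\Pi|^{-1}\sum_\pi\Omega(x_\pi)/T$, and $E\omega\le E\Omega/T$. Apply (B.6) with $\tau=0$ and $r=1$. ∎

### B.4 Proof of Theorem 4

Take four independent iid sequences: $z_t$ is Bernoulli$(1/2)$, $b_t$ is Bernoulli$(1/4)$, $\nu_t$ is uniform on $[0,1]$, and $\varsigma_t$ is a uniform sign. Put
$$g_t=b_t/3+\nu_t/6,\qquad u_t=\varsigma_t(1+z_t+g_t-g_{t-1})^{1/q}.$$
This process is bounded, centered, stationary and $1$-dependent.

The sum $x(0,d]$ equals $d$, plus a binomial variable with atoms at most $d^{-1/2}$, plus the independent term $g_d-g_0$. The last term lies in $[-1/2,1/2]$ and has density at most $9/2$. Therefore $Q_d(h)\le9h/\sqrt d$ for all $d\ge1$ and $h>0$.

Let $T=2m$. Then $W_j+W_{j+m}=W_m+W_T$ for $1\le j\le m$. If $W_T>W_m$, at most one member of each pair reaches $W_T$, and so $p\le1/2$. Moreover,
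$$W_T-W_m=Z+\Gamma,\qquad\Gamma=g_0-2g_m+g_T .$$
Here $|\Gamma|<1$ a.s. The variable $Z$ is symmetric, integer valued and independent of $\Gamma$, with $P(Z=0)=\binom{2m}m4^{-m}\ge(2T)^{-1/2}$.

The variable $b_0-2b_m+b_T$ is positive with probability $21/64$ and negative with probability $15/64$. When it is nonzero, it determines the sign of $\Gamma$ almost surely. When it is zero, that sign is symmetric. Hence $P(\Gamma>0)=1/2+3/64$, and
$$P(p\le1/2)\ge P(Z+\Gamma>0)=\frac12+\frac3{64}P(Z=0)\ge\frac12+\frac1{31\sqrt T}.\qquad∎$$

### B.5 Proofs of Lemmas 1–3

For a cyclic window $I$ of length $m$, let $\mathcal D_I=\sum_{t\in I}(|\hat u_t|^q-|u_t|^q)$. Let $I_0$ be the post-treatment period if $T_*\le T_0$, and the pre-treatment period otherwise. Passing to complements if necessary, we have
$$m\hat\eta^2=T^{-1}\sum_I(\mathcal D_I-\mathcal D_{I_0})^2.\tag{B.7}$$

**Proof of Lemma 1.** By the Cauchy–Schwarz inequality, $\mathcal D_I^2\le m\sum_{t\in I}e_t^2$. Each period lies in a fraction $m/T$ of the windows, for either choice of $\Pi$. So both $\mathcal D_{I_0}^2$ and the average of $\mathcal D_I^2$ are at most $m^2\delta_T^2$. The triangle inequality in (B.7) gives the claim. ∎

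**Proof of Lemma 2.** Put $F_I(s)=\sum_{t\in I}[\mathbf 1\{u_t\le s\}-P(u_t\le s)]$. Summing covariances gives $EF_I(s)^2\le m(1+2M)$. The identity $|y-a|-|y|=\int_0^a(2\cdot\mathbf 1\{y\le s\}-1)\,ds$ yields
$$\mathcal D_I-\mathcal D_{I_0}=2\int_0^{\bar u}\{F_I(s)-F_{I_0}(s)\}\,ds .$$
On the event $|\bar u|\le A$, the square of this quantity is at most $4A\int_{-A}^A\{F_I(s)-F_{I_0}(s)\}^2ds$. Take expectations and use (B.7). ∎

**Proof of Lemma 3.** Condition on $X$. Let $H$ be the projection onto its column space, so that $\operatorname{tr}H\le J$ and $He=e$. Since $w$ is feasible, $\|e\|^2\le2u'e$. Hence $\|e\|\le2\|Hu\|=O_P(\sqrt J)$.

Write $|u_t-e_t|^q-|u_t|^q=-\psi_te_t+\varrho_t$, with $\psi_t=2u_t$ if $q=2$ and $\psi_t=\operatorname{sgn}(u_t)$ if $q=1$. By convexity, $\varrho_t\ge0$. Let $\psi_I$ be the vector $\psi$ with its entries outside $I$ set to zero. Then
$$|\mathcal D_I|\le\|H\psi_I\|\,\|e\|+\sum_{t=1}^T\varrho_t,\qquad E\|H\psi_I\|^2\le4\Lambda J .$$
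By (B.7) and Markov's inequality, $\sqrt m\,\hat\eta\le O_P(J)+2\sum_t\varrho_t$.

If $q=2$, then $\sum_t\varrho_t=\|e\|^2=O_P(J)$, which proves (i).

If $q=1$, then $\varrho_t\le2|e_t|\mathbf 1\{|u_t|\le|e_t|\}$. On the event $\|e\|\le A\sqrt J$, we have $|e_t|\le a_t:=A\sqrt{JH_{tt}}$. The density bound gives
$$E\sum_t2a_t\mathbf 1\{|u_t|\le a_t\}\le4\Lambda\sum_ta_t^2\le4\Lambda A^2J^2 .$$
The event $\|e\|\le A\sqrt J$ has probability at least $1-4\Lambda/A^2$. Hence $\sum_t\varrho_t=O_P(J^2)$, which proves (ii). ∎
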